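# How Far Can Personalized Magnitudes Take Adversarial Collaborative Filtering? A Sharp Threshold under the Linear Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial Collaborative Filtering (ACF) perturbs embeddings during training in order to resist fake users. Zhang et al. (NeurIPS 2024) analyzed it with a single item and a linear loss, concluded that perturbation magnitudes should grow with embedding norms, and proposed PamaCF. We study how much robustness this principle can deliver when the same loss must predict unseen ratings. Our model has $n$ users and $n$ items of two types and about $D$ ratings per user, where $\log^4 n\le D\le n^{1/6}$. Training is full-batch with a small step, and our lower bounds assume a pre-training phase, as PamaCF does.

Bounded perturbations, including those of PamaCF, break down at the same order of budget as plain collaborative filtering. They tolerate $o(D^2)$ fake ratings, while one fake user with a budget $B\gg D^2$ reduces accuracy to chance. For magnitudes that grow with the norm, there is a sharp threshold in the normalized slope $\kappa$. For each fixed $\kappa<1$, any budget $B\gg D^5$ defeats every rule, even one that knows the true preferences and the fake users. At $\kappa=1$, an explicit rule converges to error $O(B/(nD))+o(1)$ under every attack. For polylogarithmic $D$, the tolerable budget therefore jumps from polylogarithmic to a constant fraction of the data.

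## 1 Introduction

Collaborative Filtering (CF) learns from ratings that anyone can submit, so an attacker can influence it by registering fake users. ACF defends against such poisoning by training on adversarially perturbed embeddings. Its standard form is Adversarial Personalized Ranking (APR) [2].

Zhang et al. [1] gave a theoretical account of this defense. In a single-item model with a linear loss, they show that an adversarial epoch lowers the error more than a standard epoch. Their bounds improve as the perturbation magnitude approaches a limit set by the embedding norms. Their method, PamaCF, accordingly gives larger magnitudes to users with larger embeddings, and caps these magnitudes with a sigmoid.

With one item, however, the item's direction never changes [1, Proposition 1], and the error concerns the very rating on which the user is trained. The analysis does not tell us how many fake ratings a system can absorb while still predicting unseen ones. This leaves two questions:

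i. *How much poisoning can personalized magnitudes withstand in a system with many items?*

ii. *How fast must the magnitudes grow for the tolerable attack to scale with the data?*

We keep the loss and the pre-training protocol of [1] and pass to many items. Within the class of rules defined in Section 2, the answers depend on the slope of the magnitude as a function of the norm. Our contributions are as follows.

- **Bounded perturbations do not change the order of the breakdown budget.** Plain CF, APR, PamaCF and all other bounded rules break down at order $D^2$ fake ratings, out of about $nD$ genuine ones (Theorem 1).
- **No rule of slope below one scales with the data.** A single attack, which does not look at the data, defeats all these rules with any budget $B\gg D^5$ (Theorem 2). This is our main lower bound.
- **Slope one suffices.** An explicit rule tolerates a constant fraction of fake ratings in the limit of training, so the threshold is exact (Theorem 3).

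## 2 Preliminary

**Collaborative Filtering.** Users and items are the nodes of a bipartite graph with signed adjacency matrix $A$. The entry $A_{ui}=A_{iu}\in\{\pm1\}$ is the rating of item $i$ by user $u$, and it is zero if there is no rating. Node $a$ has an embedding $x_a\in\mathbb R^d$, and these are the rows of $X$. As in the theory of [1], the loss is
$$\mathcal L(X)=-\sum_{u,i}A_{ui}\langle x_u,x_i\rangle .$$

**Adversarial Collaborative Filtering.** ACF adds the term $-\lambda\sum_{u,i}A_{ui}\langle x_u+\Delta_{iu},x_i+\Delta_{ui}\rangle$. Here $\Delta_{ab}$ is the perturbation of $x_b$ in the product that it shares with $x_a$. For a learning rate $\eta$, put $h=\eta(1+\lambda)$ and $\lambda'=\lambda/(1+\lambda)$. An epoch is one gradient step with the perturbations held fixed:
$$x_a\leftarrow x_a+h\sum_bA_{ab}\,(x_b+\lambda'\Delta_{ab}).\tag{1}$$
Following [1], a perturbation of magnitude $\epsilon_{ab}\ge0$ points along the gradient of its own loss term:
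$$\Delta_{ab}=-\epsilon_{ab}A_{ab}\,x_a/\|x_a\|,\qquad\text{with }\Delta_{ab}=0\text{ if }x_a=0.\tag{2}$$

**Definition 1 (Perturbation Rules).** A *rule* chooses the perturbations at each epoch.

- It is *bounded* if always $\lambda'\|\Delta_{ab}\|\le\rho$ for a constant $\rho$. The directions are arbitrary.
- It has *slope $\kappa$* if it uses (2) and always $\lambda'\epsilon_{ab}\le\kappa\|x_a\|+\rho$.

There is no other restriction. A rule may treat every interaction and epoch differently, and may use any information, including the ground truth. APR and PamaCF are bounded. A rule that uses one magnitude $\epsilon$ for both ends of an interaction has slope $\kappa$ if $\lambda'\epsilon\le\kappa\min(\|x_u\|,\|x_i\|)+\rho$. This parallels the minimum of two norms in Theorems 1–4 of [1].

Appendix A discusses related work.

## 3 Theoretical Limits of ACF

**Definition 2 (Multi-item Gaussian Recommender System).** There are $n$ genuine users and $n$ items, with independent uniform types $y_a\in\{\pm1\}$. Each pair $(u,i)$ is rated independently with probability $D/n$. The rating is $y_uy_i$ with probability $(1+\mu)/2$, and $-y_uy_i$ otherwise.

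An *attack of budget $B$* adds fake users who give at most $B$ ratings in $\{\pm1\}$ in total. It may depend on the types and the genuine ratings. All embeddings are then drawn independently from $\mathcal N(0,\sigma^2I_d)$. The system is pre-trained for $T_0$ epochs of (1) with $\Delta=0$, after which the rule takes effect.

**Definition 3 (Recommendation Error).** The error $\mathrm{err}(t)$ is the fraction of the $n^2$ genuine pairs for which $y_uy_i\langle x_u(t),x_i(t)\rangle\le0$. Random guessing has error $1/2$.

Throughout, $d\ge3$, $\mu\in(0,1]$, $\sigma,\lambda>0$ and $\kappa,\rho\ge0$ are fixed while $n\to\infty$. We assume
$$\log^4n\le D\le n^{1/6},\qquad h\max_a\deg(a)\le1/10,\tag{3}$$
where degrees include fake ratings. The values $h$ and $T_0$ are chosen before initialization. We write w.h.p. for "with probability tending to one".

### 3.1 How Much Poisoning Do Bounded Perturbations Withstand?

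**Theorem 1.** *Assume (3) and $hDT_0\ge\log^2n$.*

*(a) If $B=o(D^2)$, then for every attack of budget $B$, w.h.p. $\mathrm{err}(t)=o(1)$.*

*(b) If $B/D^2\to\infty$, then there is an attack of budget $B$, consisting of one fake user who rates a fixed set of items $+1$, for which w.h.p. $\mathrm{err}(t)=1/2+o(1)$.*

*Both conclusions hold uniformly over all $t\ge T_0$ and all rules bounded by $\rho$.*

The proof is in Appendix B.2. Plain CF is itself a bounded rule. Hence no bounded personalization, however well informed, improves the order of its breakdown budget.

### 3.2 Does Removing the Cap Help?

Under the linear loss the embeddings grow exponentially, and a capped perturbation becomes insignificant. The natural repair is to let the magnitude grow with the norm. Below slope one, this repair still cannot make the tolerable budget scale with $n$.

**Theorem 2.** *Fix $\kappa<1$. Assume (3), $hDT_0\ge1$ and $B/D^5\to\infty$. There is an attack of budget $B$, depending only on $n$, $D$ and $B$, for which w.h.p.*
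$$\mathrm{err}(t)=\tfrac12+o(1),$$
*uniformly over all $t\ge T_0$ and all rules of slope $\kappa$ with the given $\rho$.*

The proof is in Appendix B.3. In the attack, $k$ fake users rate the same $k$ items $+1$, where $k$ is slightly larger than $D^{5/2}$. One more fake user, the *hub*, gives $+1$ to these items and to a further set $S$.

A rule of slope $\kappa$ can cancel only about a fraction $\kappa$ of the dense block's growth rate. The hub passes the growing signal to $S$, and from there it spreads through the genuine graph too quickly for any choice of magnitudes to reshape it. Almost every embedding then takes its sign from a sum over shortest paths to $S$. These signs agree with the true types no more often than chance.

## 4 Methodology

The attack suggests that a rule should cancel growth completely once an embedding is large. It should also leave small embeddings alone, so that the genuine signal can be learned. Let
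$$\varphi(s)=3\tau^2-2\tau^3,\qquad\text{where $\tau$ is $(4s-1)/3$ clipped to }[0,1].$$
Then $\varphi$ is $C^1$, vanishes for $s\le1/4$, equals one for $s\ge1$, and satisfies $0\le\varphi'\le2$. The **critical rule** uses (2) with
$$\epsilon_{ab}=\frac{1+\lambda}{\lambda}\,\varphi(\|x_a\|^2)\,\|x_a\|.\tag{4}$$

This rule has slope one and needs no knowledge of $\mu$, $D$ or the attack. Unlike PamaCF, it is uncapped and uses separate magnitudes at the two ends of an interaction. By (3), it satisfies $\eta\lambda\epsilon_{ab}\deg(a)\le\|x_a\|/10$, so it lies within the range allowed in the proof of Corollary 1 of [1].

**Theorem 3.** *Assume (3), and let $T_0\ge0$ be arbitrary. W.h.p. over the genuine data, the following holds for every $\delta\ge0$ and every attack of budget $\delta nD$. Almost surely over the initialization, training with the critical rule converges, and*
$$\limsup_{t\to\infty}\mathrm{err}(t)\le C\Big(\frac{\delta}{\mu}+\frac{\log n}{\mu^2D}\Big),$$
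*where $C$ is an absolute constant.*

The proof is in Appendix B.4. Since $T_0$ is arbitrary, the critical rule recovers from the same poisoned pre-training from which no rule of smaller slope can recover.

For example, take $D=\log^4n$. Then $\log^{21}n$ fake ratings defeat every rule of slope $0.99$, whereas the critical rule has vanishing limiting error against any $o(n\log^4n)$ fake ratings.

## 5 Conclusion

In the model studied here, personalized magnitudes can raise the tolerable number of fake ratings from order $D^2$ to order $nD$. No bounded rule obtains any of this gain in order, and no rule of fixed slope below one gets past order $D^5$. The gain becomes available exactly at slope one.

**Limitations.**

- The results concern the linear loss, two types and full-batch training. They contradict neither the single-item theorems of [1] nor its experiments, which use a saturating ranking loss. We report no experiments.
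- The lower bounds use pre-training. Some such condition is needed: if all embeddings start in the unit ball, the critical rule keeps them there, and its magnitudes stay bounded.
- Definition 1 does not cover unbounded magnitudes $\epsilon_{ab}$ controlled only by $\|x_b\|$.
- We do not know whether the exponent $5$ can be lowered to $2$, and Theorem 3 gives no convergence rate.

**Broader Impacts.** The attacks are conspicuous and are designed for an idealized model. Their purpose is to identify what a magnitude rule must do to provide a guarantee.

## Appendix A Related Work

### A.1 Adversarial Collaborative Filtering

The closest work is [1], from which we take the loss, the perturbation (2) and the idea of tying magnitudes to norms. Other analyses of APR concern popularity bias [3] and sharpness [4]. Perturbations scaled to the weight norm also appear in deep learning [5]. We know of no earlier lower bound that covers all magnitude rules up to a given slope.

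### A.2 Fragility of Spectral Methods

With the linear loss, plain CF is power iteration. It is known that one high-degree node can localize the leading eigenvector and hide a planted direction [6]. The scale $D^2$ comes from the familiar competition between the average degree and the square root of the maximum degree [7]. Small dense subgraphs are a standard obstacle to spectral clustering [8, 9, 11], and diagonal corrections are a standard response to localization [10, 11]. Our attacks build on these ideas.

Localization alone does not imply wrong predictions. If the graph is connected and all ratings, including the hub's, agree with the types, then the Perron–Frobenius theorem makes every predicted sign correct. Our lower bounds therefore determine the signs of the very small entries far from the attack. Theorem 2 does so under adaptive, time-varying diagonal corrections, where there is no fixed matrix to diagonalize.

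### A.3 Robust Recovery

Semidefinite programming methods recover planted partitions despite many adversarial edges, up to a constant fraction [12, 13]. Thus the existence of some robust estimator is not new. Theorem 3 shows that ACF itself becomes one, at exactly the slope where the lower bound ends. Its potential is a graph Ginzburg–Landau functional [14], and its Hessian test comes from the analysis of low-rank synchronization [15, 16].

## Appendix B Proofs

### B.1 Common Tools

"Most nodes" means all but $o(n)$ nodes. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$.

Put $\bar D=D+3\sqrt{D\log n}$. By the Chernoff bound, w.h.p. every degree in the genuine graph is at most $\bar D$, and we work on this event. By (3), $\bar D^{\ell}=(1+o(1))D^\ell$ whenever $\ell=O(\log n)$.

Substituting (2) into (1) shows that every run of a rule of slope $\kappa$ satisfies
$$X(t+1)=X(t)+h\big(AX(t)-\Lambda(t)X(t)+E(t)\big).\tag{5}$$
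Here $\Lambda(t)$ is diagonal with $0\le\Lambda_a\le\kappa\deg(a)$, and row $a$ of $E(t)$ has norm at most $\rho\deg(a)$. Bounded rules satisfy (5) with $\Lambda=0$. During pre-training, $\Lambda=0$ and $E=0$.

**Change of signs.** Let $K$ be a fixed set of $k=o(n/\log n)$ items. It is empty except in B.3. Let $H$ consist of the genuine users and the items outside $K$. For each $a\in H$, multiply $x_a$, and row and column $a$ of $A$, by $y_a$. This preserves the form of (5), the critical rule and the law of $X(0)$. In the new coordinates:

- A pair in $H$ is predicted correctly exactly when $\langle x_u,x_i\rangle>0$.
- The submatrix $A_H$ is independent of the types.
- A fake rating $+1$ on an item $i\in H$ becomes $y_i$.

When $K$ is empty, the genuine user–item block is
$$R=\frac{\mu D}{n}\mathbf 1\mathbf 1^\top+W,\qquad\|W\|=O(\sqrt{D\log n})\ \text{ w.h.p.}\tag{6}$$
This follows from the matrix Bernstein inequality [17], since the entries of $W$ are independent, centered, bounded by $2$ and of variance at most $D/n$.

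We also use the Weyl and Davis–Kahan inequalities in the following form. If a symmetric matrix has a gap $\gamma$ below its top eigenvalue, a symmetric perturbation of norm $o(\gamma)$ moves its eigenvalues by $o(\gamma)$ and its unit top eigenvector by $o(1)$, up to sign.

Let $\theta_1\ge\theta_2$ be the two largest eigenvalues of $A$, and let $\psi$ be a unit top eigenvector.

**Proposition 1.** *Suppose there are $O(n)$ nodes, $\min(\theta_1,\theta_1-\theta_2)\ge\gamma\ge1$, and $h\gamma T=\Omega(\log^2n)$. Put $w=X(0)^\top\psi$. W.h.p. $\|w\|\ge1/n$, and*
$$(1+h\theta_1)^{-t}X(t)-\psi w^\top$$
*is negligible, uniformly over $t\ge T$ and over runs of (5) with $\Lambda=0$ before time $t$ and $E=0$ before time $T$.*

*Proof.* We have $w\sim\mathcal N(0,\sigma^2I_d)$, so w.h.p. $\|w\|\ge1/n$. Also $\|X(0)\|_F\le n$ w.h.p. The eigenvalues of $I+hA$ lie in $[0.9,1.1]$. After normalization, the part of $X(0)$ orthogonal to $\psi$ therefore contributes at most $ne^{-h\gamma T/2}$. The forcing contributes at most
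$$\sum_{s\ge T}h(1+h\theta_1)^{-s-1}\|E(s)\|_F\le n^{O(1)}e^{-h\gamma T/2}.\qquad\square$$

Next fix a set $S\subset H$ of $L$ items. Let $s$ be the vector equal to $y_i$ on $S$ and zero elsewhere, and put $N_\ell=LD^\ell/n$. Suppose that for some integer $j=j(n)\ge1$,
$$L/D^2\to\infty,\qquad N_{j-1}\to0,\qquad N_j\to\infty.\tag{7}$$
These conditions imply $D^{j+1}=o(n)$, $N_j^2=o(L)$ and $N_{j+1}=o(D^2)$.

From now on $\ell\in\{j,j+1\}$. Let $H_\ell$ be the items of $H$ if $\ell$ is even, and the users of $H$ if $\ell$ is odd. Distances are measured within $H$. By parity, a node of $H_\ell$ at distance less than $\ell$ from $S$ is within distance $\ell-2$. There are at most $2L\bar D^{\ell-2}=o(n)$ such nodes. Hence
$$\text{most nodes of $H_\ell$ are at distance at least $\ell$ from $S$.}\tag{8}$$

**Proposition 2.** *Assume (7). For $a\in H_\ell$, let*
$$f_a=\sum_{i\in S}C_{ai}y_i,\qquad C_{ai}=(A_H^\ell)_{ai}+\Gamma_{ai},$$
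*where $\Gamma$ is determined by $A_H$ and $\max_{i\in S}\sum_{a\in H_\ell}|\Gamma_{ai}|=o(D^\ell)$. For any deterministic $\alpha=\alpha(n)\to0$, w.h.p.:*

*(i) most nodes $a\in H_\ell$ satisfy $|f_a|>\alpha\sqrt{N_\ell}$;*

*(ii) $\sum_{a\in H_j}\operatorname{sgn}f_a=o(n)$.*

*Proof.* Fix $a\in H_\ell$ and expose the spheres $V_0=\{a\},V_1,\dots$ around it by the standard breadth-first argument. Given the spheres up to $V_r$, each unexplored node on the opposite side joins $V_{r+1}$ independently, with probability $1-(1-D/n)^{|V_r|}$. If $|V_r|$ is within a factor $2$ of $D^r$, the Chernoff bound gives, with probability $1-O(1/n)$,
$$|V_{r+1}|=D|V_r|\Big(1+O\Big(\frac{k+D^{r+1}}{n}+\sqrt{\frac{\log n}{D^{r+1}}}\Big)\Big).$$
The relative errors sum to $o(1)$ over $r<\ell$. By induction, $|V_\ell|=(1+o(1))D^\ell$ w.h.p.

At most $\bar D^\ell$ walks of length $\ell$ start at $a$. So at least $2|V_\ell|-\bar D^\ell=(1-o(1))D^\ell$ items of $V_\ell$ are reached by exactly one such walk. The law of this set of items is invariant under permutations of the items of $H\setminus\{a\}$. Given its size, its intersection with $S$ is therefore hypergeometric, with mean $(1+o(1))N_\ell\to\infty$. The intersection has size at least $N_\ell/2$ w.h.p. By Markov's inequality, w.h.p. this holds for most $a$.

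Only $o(LD^\ell)=o(nN_\ell)$ pairs have $|\Gamma_{ai}|>1/2$. Hence most $a\in H_\ell$ have at least $N_\ell/4$ coefficients with $|C_{ai}|\ge1/2$.

Now condition on $A_H$. The Littlewood–Offord lemma [18] states that a sum of independent uniform signs, with $m$ coefficients of size at least $1/2$, lies in a given open unit interval with probability $O(m^{-1/2})$. Thus, for most $a$,
$$\Pr\big(|f_a|\le\alpha\sqrt{N_\ell}\big)=O(\alpha+N_\ell^{-1/2})=o(1).$$
This proves (i). The same bound holds for the sum $f'_a$ that keeps only the coefficients with $|C_{ai}|\ge1/2$.

Since $A_H^j$ has integer entries, each discarded coefficient satisfies $C_{ai}^2\le|C_{ai}|\le|\Gamma_{ai}|$. Therefore $\mathbb E\sum_{a\in H_j}(f_a-f'_a)^2=o(nN_j)$. Apply the bound for $f'$ with a sequence $\alpha$ that tends to zero slowly enough. It follows that w.h.p. $\operatorname{sgn}f_a=\operatorname{sgn}f'_a$ for most $a\in H_j$.

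Each $y_i$ occurs in at most $2\sum_{a\in H_j}|C_{ai}|\le3D^j$ of the sums $f'_a$. So at most $9LD^{2j}=9n^2N_j^2/L=o(n^2)$ ordered pairs of these sums share a variable. For every other pair, the two signs are independent and have mean zero. Hence $\mathbb E(\sum_{a\in H_j}\operatorname{sgn}f'_a)^2=o(n^2)$, which proves (ii). $\square$

By (i), most $f_a$ are nonzero. By (ii), $\sum_{u,i}\operatorname{sgn}(f_uf_i)=o(n^2)$, because this sum factors over the two sides. Consequently,
$$\operatorname{sgn}\langle x_u,x_i\rangle=\operatorname{sgn}(f_uf_i)\ \text{ for all but $o(n^2)$ pairs}\quad\Longrightarrow\quad\mathrm{err}=\tfrac12+o(1).\tag{9}$$

### B.2 Proofs for Section 3.1

**Proof of Theorem 1(a).** The block of fake ratings has operator norm at most $\sqrt B=o(D)$. By (6), $\theta_1=(\mu+o(1))D$ and $\theta_2=o(D)$, and $\psi$ is within $o(1)$ of $\mathbf 1_H/\sqrt{2n}$. Hence most entries of $\psi$ on $H$ exceed $1/(2\sqrt n)$. By Proposition 1 with $T=T_0$, any two such nodes have a positive inner product at every $t\ge T_0$. $\square$

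**Proof of Theorem 1(b).** Let $\omega=\min\{\log\log n,(B/D^2)^{1/4}\}$ and $L=\lceil\omega D^2\rceil$. If $LD^r/n\in[1/\omega,\omega]$ for some integer $r$, multiply $L$ by $\lceil\omega^2\rceil$. Then (7) holds for some $j$, and $L\le B$ for large $n$. The fake user rates a fixed set $S$ of $L$ items $+1$.

The added star has nonzero eigenvalues $\pm\sqrt L$, and $\|A_H\|\le\bar D=o(\sqrt L)$. So $\theta_1\sim\sqrt L$ and $\theta_2=o(\sqrt L)$. We may choose the sign of $\psi$ so that its entry $g$ at the fake user tends to $1/\sqrt2$. The eigenvalue equations give
$$\psi_H=g\sum_{p\ge0}\theta_1^{-p-1}A_H^ps,\qquad\theta_1^2=L+\sum_{q\ge1}\theta_1^{-2q}\|A_H^qs\|^2.$$
Thus $0\le\theta_1^2-L\le2\|A_Hs\|^2/L$. Averaged over the types, the right side is at most $2\bar D=o(L/D)$. So w.h.p. $\theta_1^2\le L(1+1/D)$, and then
$$0\le L^{-q}-\theta_1^{-2q}\le(q/D)L^{-q}.$$

Define $f$ as in Proposition 2, with $\Gamma_{ai}=\sum_{q\ge1}L^{-q}(A_H^{\ell+2q})_{ai}$. The absolute column sums of $\Gamma$ are $O(D^{\ell+2}/L)=o(D^\ell)$, as required. For a node $a$ as in (8), only the powers $p=\ell,\ell+2,\dots$ contribute to $\psi_a$. Summing over these nodes,
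$$\sum_a\Big|\frac{\theta_1^{\ell+1}\psi_a}{g}-f_a\Big|\le\sum_{q\ge1}\frac qD\,L^{1-q}\bar D^{\ell+2q}=o(nN_\ell/D)=o(n\sqrt{N_\ell}).$$

Apply Proposition 2(i) with $\alpha\to0$ slowly enough. Most nodes then satisfy $\operatorname{sgn}\psi_a=\operatorname{sgn}f_a$ and $|\psi_a|\ge g\theta_1^{-j-2}\ge n^{-O(1)}$. The last inequality uses $\theta_1\le D^2$ and $D^{j+1}\le n$. By Proposition 1, the hypothesis of (9) holds for every bounded rule and every $t\ge T_0$. $\square$

### B.3 Proofs for Section 3.2

**The attack.** Put
$$\omega=\min\{\log\log n,(B/D^5)^{1/3}\},\qquad k=\lceil\omega D^{5/2}\rceil,\qquad L=\lceil\omega n/D^j\rceil,$$
where $j$ is the largest integer with $\omega n/D^j\ge D^4$. Then $D^4\le L\le D^5+1$ and (7) holds. Moreover,
$$N_j\sim\omega,\qquad L=o(k^2),\qquad kN_{j+1}=o(L).\tag{10}$$

Fix disjoint item sets $K$ and $S$ of sizes $k$ and $L$. Each user in a set $F$ of $k$ fake users rates all of $K$. The hub rates all of $K\cup S$. Every fake rating is $+1$, and their number is $k^2+k+L\le B$ for large $n$.

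For a unit vector $v\in\mathbb R^d$, consider the scalar process $x(t)=X(t)v$. By (5), one epoch maps $x$ to
$$x^+=x+h(Ax-\Lambda x+e),\qquad\|e\|_1=O(n^2).$$
Let $g$ be the value at the hub, and put
$$P=\sum_{a\in F}x_a,\qquad Q=\sum_{a\in K}x_a,\qquad Z=P+Q,\qquad\theta=(1-\kappa)k/2.$$
Call $x$ *captured* if

- (C1) $x\ge0$ on $F\cup K$, and $P,Q\ge Z/4$;
- (C2) $Z/(10L)\le g\le Z/\theta$;
- (C3) $\|x_H\|_1\le Z/100$ and $Z\ge n^3$.

**Proposition 3.** *For large $n$, if $x$ is captured, then $x^+$ is captured for all $\Lambda$ and $e$ allowed by (5). Moreover,*
$$(1+h\theta)Z\le Z^+\le(1+1.1hk)Z.\tag{11}$$

*Proof.* We have $\|e\|_1=o(Z)$ and $h\Lambda_a\le1/10$. For $a\in F\cup K$,
$$(Ax+e)_a\ge Z/4-Z/100-o(Z)>0,$$
so $x_a^+\ge0$. On these nodes $\Lambda_a\le\kappa k+o(k)$. The total input to $K$ from the hub and from $H$ has absolute value at most $kg+\bar D\|x_H\|_1=o(kZ)$. Hence
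$$k(Q-\kappa P)-o(kZ)\le(P^+-P)/h\le kQ+o(kZ),$$
and the same holds with $P$ and $Q$ exchanged. Adding the two gives (11). Also,
$$P^+\ge(1-2hk)P+(1-o(1))hkZ\ge Z/4+(\tfrac12-o(1))hkZ\ge Z^+/4,$$
and likewise for $Q^+$. This proves (C1).

At the hub, $\Lambda\le\kappa(k+L)\le L$, and the entry of $Ax+e$ lies in $[Z/5,Z]$. Therefore
$$g^+\ge(1-hL)\frac{Z}{10L}+\frac{hZ}5=\frac{(1+hL)Z}{10L}\ge\frac{Z^+}{10L},\qquad g^+\le\frac Z\theta+hZ\le\frac{Z^+}\theta.$$
This proves (C2). Finally, $L=o(k^2)$ gives
$$\|x_H^+\|_1\le\|x_H\|_1+h\big(\bar D\|x_H\|_1+\bar DQ+Lg+\|e\|_1\big)\le Z/100+o(h\theta Z)\le Z^+/100.\qquad\square$$

Let $T_1=\lfloor T_0/2\rfloor$. Since $hDT_0\ge1$ and $hk\le1/10$, both $hkT_1$ and $hk(T_0-T_1)$ are $\Omega(D^{3/2})$. The next proposition says that a captured process has a profile on $H$ that the rule cannot change.

**Proposition 4.** *Let $f_a=(A_H^\ell s)_a$ for $a\in H_\ell$. There are sets $Y_\ell$, each containing most of $H_\ell$, with the following property. If $x(T_1)$ is captured, then for every $t\ge T_0$ there are numbers $G_{\ell+1}(t)>0$ such that*
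$$\sum_{a\in Y_\ell}\Big|\frac{x_a(t)}{G_{\ell+1}(t)}-f_a\Big|=O\big(n\sqrt{N_\ell/\omega}\big).$$
*The bound is uniform over $t$ and over rules of slope $\kappa$.*

*Proof.* **Step 1: the signal at the hub.** For a sequence $c$, define
$$(Jc)(t)=h\sum_{T_1\le t'<t}c(t'),\qquad G_p=J^pg.$$
The operator $J$ preserves inequalities. Telescoping (11) gives $JZ\le Z/\theta$.

Let $m_0=\lceil1/(hk)\rceil$. By (11), $Z$ grows by a factor less than $4$ in $m_0$ epochs. Keeping only the last $m_0$ terms of each sum, induction on $p$ and (C2) give
$$G_p(t)\ge\frac{Z(t)}{10L(4k)^p}\qquad\text{if }t-T_1\ge pm_0.\tag{12}$$

We next claim that, at all times $t\ge T_1$,
$$G_{p+1}\le\frac{4\log L}{\theta}\,G_p\qquad(p\ge1).\tag{13}$$
It suffices to treat $p=1$. Put $m=\lceil2\log L/(h\theta)\rceil\ge m_0$, so that $(1+h\theta)^m\ge L$. Since $G_1$ is increasing, the last $m$ terms of $G_2(t)$ sum to at most $(3\log L/\theta)G_1(t)$. If there are earlier terms, their sum is
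$$G_2(t-m)\le\frac{Z(t-m)}{\theta^3}\le\frac{Z(t)}{L\theta^3}\le\frac{40k}{\theta^3}G_1(t)\le\frac{G_1(t)}\theta.$$
This proves (13).

**Step 2: a walk expansion.** Once a run is fixed, $\Lambda$, $g$, $x_K$ and $e$ are given sequences. With $M(t)=A_H-\Lambda_H(t)$,
$$x_H=x_H(T_1)+J\big(Mx_H+gs+A_{HK}x_K+e_H\big).$$
This equation is linear in $x_H$. The response to a forcing sequence $z$ is $\sum_{p\ge0}(JM)^pJz$, which is a finite sum at each time.

Suppose that $\|z(t)\|_1\le c(t)$ and that every $z(t)$ is supported at distance at least $r$ from a set $Y$. Expand each factor $M$ into $A_H$ and $-\Lambda_H$. Both have $\ell_1$ operator norm at most $\bar D$. Only words with at least $r$ factors $A_H$ reach $Y$. There are none when $p<r$, and at most $\binom pr2^{p-r}\le(2r+2)^{p-r}$ when $p\ge r$. Thus
$$\big\|\big((JM)^pJz\big)_Y\big\|_1\le\bar D^p(2r+2)^{p-r}J^{p+1}c\qquad(p\ge r).\tag{14}$$

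Let $Y_\ell$ consist of the nodes of $H_\ell$ at distance at least $\ell$ from $S$ and at least $\ell+1$ from the genuine users who rated an item of $K$. By parity, the second condition excludes at most $2k\bar D^\ell=O(nN_\ell k/L)$ nodes. By (8) and (10), $Y_\ell$ contains most of $H_\ell$.

**Step 3: the response to the hub.** Take $z=gs$ and $r=\ell$. On $Y_\ell$, the term $p=\ell$ is exactly $G_{\ell+1}f$, because the only contributing word is $A_H^\ell$. By (13) and (14), the later terms have total $\ell_1$ norm at most
$$L\bar D^\ell G_{\ell+1}\sum_{q\ge1}\Big(\frac{4(2\ell+2)\bar D\log L}{\theta}\Big)^q=G_{\ell+1}\cdot O(nN_\ell D^2/k).$$
Here we used $\ell\log L=O(\log^2n)=O(D)$.

**Step 4: the response to $K$.** Take $z=A_{HK}x_K$, $c=\bar DZ$ and $r=\ell+1$. For $p\ge\ell+1$, we have $J^{p+1}Z\le10L\theta^{\ell-p}G_{\ell+1}$. By (14), the response on $Y_\ell$ has $\ell_1$ norm at most
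$$10LG_{\ell+1}\sum_{p\ge\ell+1}\bar D^{p+1}(2\ell+4)^{p-\ell-1}\theta^{\ell-p}=G_{\ell+1}\cdot O(nN_\ell D^2/k).$$

**Step 5: the remainder.** The matrix $I+hM$ has $\ell_1$ operator norm at most $1+h\bar D$. So the response to $x_H(T_1)$ and $e_H$ has $\ell_1$ norm at most
$$(1+h\bar D)^{t-T_1}Z(T_1)\le e^{-h\theta(t-T_1)/2}Z(t).$$
For $t\ge T_0$, this is a negligible multiple of $Z(t)$. At these times (12) applies with $p=\ell+1$. Since $4k\le D^3$ and $D^{j+1}\le n$, it gives $G_{\ell+1}(t)\ge n^{-O(1)}Z(t)$. The remainder is therefore a negligible multiple of $G_{\ell+1}(t)$.

Finally, $\sqrt{N_\ell}\,D^2/k=O(\omega^{-1/2})$ because $N_\ell=O(\omega D)$. Adding the three bounds proves the proposition. $\square$

**Proof of Theorem 2.** We first show that pre-training produces captured processes. The block on $F\cup K$ has nonzero eigenvalues $\pm k$. The rest of $A$ has norm at most $\bar D+\sqrt{k+L}=o(k)$. Hence $\theta_1\sim k$ and $\theta_2=o(k)$, and $\psi$ is within $o(1)$ of $\mathbf 1_{F\cup K}/\sqrt{2k}$.

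Evaluate $P$, $Q$, $Z$ and $g$ at $x=\psi$. Then $P,Q\sim\sqrt{k/2}$. The eigenvalue equations give
$$\theta_1|g|\le\sqrt k+\|\psi_H\|_1,\qquad(\theta_1-\bar D)\|\psi_H\|_1\le\bar D\sqrt k+L|g|.$$
Since $L=o(k^2)$, these imply $\|\psi_H\|_1=o(\sqrt k)$. The eigenvalue equations at the hub and on $F\cup K$ then show that each of those entries is $(1+o(1))Z/(2k)$. So $\psi$ satisfies (C1), (C2) and the first inequality of (C3), each with margin at least $n^{-O(1)}$.

Apply Proposition 1 with $t=T=T_1$. Let $\hat w=w/\|w\|$, and let $v_1,\dots,v_{d-1}$ be an orthonormal basis of $w^\perp$. Consider the $2(d-1)$ unit vectors
$$v=(\hat w\pm d\,v_c)/\sqrt{1+d^2}.$$
For each of them, $X(T_1)v$ is a superpolynomially large positive multiple of a vector negligibly close to $\psi$. It is therefore captured. This event does not depend on the rule.

Use Proposition 2 with $\Gamma=0$ and $\alpha=\omega^{-1/4}$, together with Proposition 4. For every rule and every $t\ge T_0$, most nodes $a$ satisfy
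$$\operatorname{sgn}\langle x_a(t),v\rangle=\operatorname{sgn}f_a\ne0$$
for all $2(d-1)$ vectors $v$ at once. For such a node, the vector $\tilde x_a=\operatorname{sgn}(f_a)\,x_a(t)$ satisfies $\langle\tilde x_a,\hat w\rangle>d\,|\langle\tilde x_a,v_c\rangle|$ for every $c$. Its angle with $\hat w$ is thus less than $45^\circ$. Any two such vectors have a positive inner product, and (9) completes the proof. $\square$

### B.4 Proofs for Section 4

Write $\nu_a=\deg(a)\varphi(\|x_a\|^2)$.

**Proposition 5.** *For any data and step size satisfying (3), training with the critical rule converges almost surely. After multiplying each connected component of the limit by a positive number, we obtain a configuration such that:*

*(a) $\|x_a\|\le1$ and $\nu_ax_a=(AX)_a$ for every $a$;*

*(b) $\sum_a\nu_a\|\xi_a\|^2\ge\sum_{a,b}A_{ab}\langle\xi_a,\xi_b\rangle$ whenever $\xi_a\perp x_a$ for every $a$.*

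*Proof.* Let $\Phi(s)=\int_0^s\varphi$. By (1), (2) and (4), an epoch is a gradient step of size $h$ on
$$\mathcal F(X)=\mathcal L(X)+\tfrac12\sum_a\deg(a)\,\Phi(\|x_a\|^2).$$
This function is $C^2$ and semialgebraic. It is bounded below, because $\Phi(s)\ge s-1$ and $\mathcal L(X)\ge-\frac12\sum_a\deg(a)\|x_a\|^2$. Since $0\le\varphi(s)+2s\varphi'(s)\le5$, its Hessian has norm at most $6\max_a\deg(a)<1/h$.

The iterates are bounded. Indeed, suppose all embedding norms are at most $r_0$, where $r_0\ge1$. The function $r\mapsto r-h\deg(a)\varphi(r^2)r$ is increasing, so
$$\|x_a^+\|\le(1-h\deg(a))r_0+h\deg(a)r_0=r_0.$$

We use two published facts about gradient descent on a $C^2$ function whose Hessian norm is bounded by a constant less than $1/h$.

- If the function is semialgebraic and bounded below, every bounded trajectory converges to a critical point [19].
- The starting points whose trajectories converge to a critical point with a negative Hessian eigenvalue form a Lebesgue null set [20].

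The matrix $X(T_0)=(I+hA)^{T_0}X(0)$ has a density, since $I+hA$ is invertible. Almost surely, therefore, the limit has zero gradient and a positive semidefinite Hessian. This gives the equation in (a) and the inequality in (b).

Suppose the largest norm in a component is $r>1$, attained at $a$. The equation $\deg(a)x_a=\sum_bA_{ab}x_b$ forces $A_{ab}x_b=x_a$ for every neighbor $b$. By connectivity, all norms in the component equal $r$. Dividing the component by $r$ leaves every $\nu_a$ unchanged, and preserves both the equation and (b). $\square$

**Proof of Theorem 3.** Work on the event (6). Put
$$\zeta=\frac{\|W\|}{\mu D},\qquad\beta=4\cdot10^4\zeta^2+\frac{200\,\delta}{\mu}.$$
We show that the limiting error is at most $100\beta$. We may assume $\beta\le1/100$.

Take the configuration of Proposition 5. Let $p$ be the mean embedding of the genuine users, and $q$ the mean embedding of the items. By (6),
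$$(AX)_u=\mu D(q+e_u),\qquad(AX)_i=\mu D(p+e_i+b_i),\tag{15}$$
where the terms $e$ come from $W$ and the terms $b$ come from fake ratings. All embeddings have norm at most one, so
$$\sum_u\|e_u\|^2\le\zeta^2n,\qquad\sum_i\|e_i\|^2\le\zeta^2n,\qquad\sum_i\|b_i\|\le\delta n/\mu.\tag{16}$$

**Step 1: one of the means is large.** If $\nu_a>0$, then $\|x_a\|>1/2$. Hence $\nu_a\le2\|(AX)_a\|$ for every $a$, and
$$\sum_{a\in H}\nu_a\le2\mu Dn\big(\|p\|+\|q\|+2\zeta+\delta/\mu\big).\tag{17}$$

For $a\in H$, let $\Pi_a$ be the orthogonal projection onto a hyperplane orthogonal to $x_a$. Apply Proposition 5(b) with $\xi_a$ equal to the $c$-th column of $\Pi_a$ on $H$, and zero on the fake users. Summing over $c$ gives
$$(d-1)\sum_{a\in H}\nu_a\ge2\sum_{u,i}R_{ui}\operatorname{tr}(\Pi_u\Pi_i)\ge2\mu Dn\big(d-2-\zeta(d-1)\big).\tag{18}$$
For the mean part of $R$, we used $\operatorname{tr}(\Pi_u\Pi_i)\ge d-2$. The part from $W$ has absolute value at most $\|W\|n(d-1)$, because $\|\Pi_a\|_F^2=d-1$.

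Since $d\ge3$, (17) and (18) imply
$$\|p\|+\|q\|\ge\tfrac12-3\zeta-\delta/\mu\ge\tfrac25.$$

**Step 2: the embeddings align.** Call a genuine user *good* if $\|e_u\|\le1/100$, and an item *good* if $\|e_i+b_i\|\le1/100$. By (16), at most $\beta n$ nodes on each side are not good. The rest of the argument is symmetric in the two sides, so assume $\|q\|\ge1/5$.

For a good user, the vector in (15) is nonzero. Thus $\nu_u>0$, $\|x_u\|>1/2$, and $x_u$ is a positive multiple of $q+e_u$. Its angle with $q$ is at most $\arcsin(1/20)<3^\circ$.

Now average over all genuine users. The component of $p$ along $q$ is at least $0.99\cdot0.5\cdot0.99-0.01\ge0.48$, and its orthogonal component has norm at most $0.06$. So $p$ is within $8^\circ$ of $q$. By (15), every good item is nonzero and lies within $\arcsin(1/48)<2^\circ$ of $p$.

Every good user therefore has a strictly positive inner product with every good item. The rescaling in Proposition 5 preserves signs, so this also holds at the limit of training, and hence at all sufficiently late epochs. We conclude that $\limsup_{t\to\infty}\mathrm{err}(t)\le2\beta$. The theorem follows because $\zeta^2=O(\log n/(\mu^2D))$. $\square$
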